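# Differentially Private Background Data for Interventional SHAP of Piecewise Linear Regression Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Interventional SHAP values of a piecewise linear regression tree can be computed from aggregated background data, namely covers and mean vectors. We ask whether such an aggregate can be published under differential privacy, and at what loss of accuracy. For a tree with $l$ leaves and predictions in $[-1,1]$, $b$ background points and $\rho$-zCDP, we show that the optimal worst-case error is $\Theta(\min\{1,\sqrt l/(b\sqrt\rho)\})$, both for SHAP values and for pairwise interaction values. One release, computable in polynomial time, serves arbitrarily many explanations. The bound has no further dependence on the depth $d$ or on the number of features, although the underlying contribution function requires a factor exponential in $d$. For interactions of order $k\ge4$ the depth matters, and the optimal error gains a factor $d^{(k-3)/2}$ when $b$ is large and $l\le 2^{d/2}$. At order three, our bounds differ by a factor $\log d$.

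## 1 Introduction

SHAP values (Lundberg and Lee 2017) are a common way to explain the predictions of tree-based models. Their interventional variant compares the explained instance with a background dataset. In applications such as credit scoring, this dataset consists of other people's records, and each explanation discloses something about them.

Zern, Broelemann, and Kasneci (2023) showed that the records are not needed at explanation time. They group the background points by the decisions taken along each path of the tree, and keep only the relative size (the *cover*) and the mean vector of each group. It is tempting to ship this aggregate with the model. But it is not anonymous: a group with one member has that member's record as its mean.

This raises the question studied here. *Can the background be aggregated once, under differential privacy, so that anyone can afterwards compute accurate SHAP values for any number of instances?*

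The obvious approaches scale badly. Perturbing $m$ answers separately gives an error growing like $\sqrt m$. Perturbing all covers equally gives an error exponential in the depth. We show that both losses can be avoided.

### 1.1 Contribution

1. We give a private version of the aggregate of Zern, Broelemann, and Kasneci (2023), with the same time per explanation. Each SHAP value has a centered Gaussian error with standard deviation at most $\pi\sqrt{2l}/(b\sqrt\rho)$. The bound is the same for linear and constant leaf models.
2. We obtain this rate in polynomial time at any depth, also for pairwise interaction values.
3. We prove that the rate is optimal among all private mechanisms. For large $b$, this holds even for trees of logarithmic depth.
4. We determine the rate for every fixed interaction order, up to a logarithmic factor at order three.

Section 2 fixes the setting, Section 3 presents the mechanisms, and Section 4 compares them with lower bounds. All proofs are in the appendix.

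### 1.2 Related Work

**SHAP for Tree-Based Models** Interventional TreeSHAP (Lundberg et al. 2020) visits every background point for every explanation. Zern, Broelemann, and Kasneci (2023) introduced the aggregation and the set-interval decomposition on which we build. Wettenstein, Nadel, and Boker (2026) give a faster exact algorithm for deep trees. These methods offer no privacy guarantee.

**Private Explanations** The closest works are those of Datta, Sen, and Zick (2016), who perturb individual influence queries, and Patel, Shokri, and Zick (2022), who protect the data behind local surrogate models and save budget by reusing earlier answers. Gul and Homayounvala (2026) clip and perturb individual TreeSHAP vectors. To our knowledge, no earlier work gives an efficient release of all SHAP values of a tree with error $\mathrm{poly}(l)/b$, or identifies the optimal rate.

**Private Linear Queries** Private multiplicative weights (Hardt and Rothblum 2010) answers many queries, but its guarantee decays only like $b^{-1/2}$ and its time is exponential in the number of features. Our mechanisms are factorization mechanisms (Li et al. 2015), a class that is essentially optimal for large datasets (Edmonds, Nikolov, and Ullman 2020). The difficulty is to bound and construct a factorization for an exponentially large query matrix. Lebeda, Nikolov, and Tang (2025) do this for marginal and product queries. A SHAP value is a signed mixture of such queries, but guarantees for the individual queries do not give our rate (see Section 4).

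**Borrowed Techniques** Corollary 1 is an explicit form, for trees, of the bound of the factorization norm by the square root of the rank (Linial et al. 2007). Arcsine-distributed coalitions appear in fingerprinting codes (Tardos 2008) and, in discrete form, in Shapley value estimation (Li and Yu 2024). Balog, Tolstikhin, and Schölkopf (2018) release noisy means of random features. Our lower bounds adapt standard arguments for marginals and factorization norms (Kasiviswanathan et al. 2010; Bun and Steinke 2016; Edmonds, Nikolov, and Ullman 2020).

## 2 Preliminaries

**Notation** The features are $N=\{1,\dots,n\}$. For $A\subseteq B\subseteq N$, let $\mathbf 1_{[A,B]}$ be the indicator of the interval $[A,B]=\{S:A\subseteq S\subseteq B\}$. We write $S\sim t$ if $S$ contains each feature independently with probability $t$. Vector norms are Euclidean. Running times count arithmetic operations and draws from standard distributions.

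### 2.1 Trees and Interventional SHAP

All points lie in a public compact box $\mathcal X\subset\mathbb R^n$. The model $f$ is a binary tree with axis-aligned splits, $l$ leaves and depth $d$. A leaf $\nu$ has a nonempty cell $\prod_i I_{\nu i}\subseteq\mathcal X$, a set $P_\nu$ of features tested on its path, and an affine model $f_\nu$. Let $M_\nu>0$ bound $|f_\nu|$ on the cell, and let $M=\max_\nu M_\nu$.

Let $g_{\nu0}=1$. For $j\in N$, let $g_{\nu j}(z)$ rescale $z_j$ affinely so that the closure of $I_{\nu j}$ maps onto $[-1,1]$. On the cell,

$$f_\nu=\sum_{j=0}^n w_{\nu j}\,g_{\nu j},\qquad \sum_{j=0}^n|w_{\nu j}|=\sup|f_\nu|\le M_\nu. \tag{1}$$

Here $w_{\nu j}=0$ if $I_{\nu j}$ is a single point.

For an instance $x$ and a record $r$, let $v_{x,r}(S)=f(x_S,r_{N\setminus S})$. For a list $D$ of $b$ records, the interventional contribution function is $v_{x,D}=\operatorname{mean}_{r\in D}v_{x,r}$. The Shapley interaction index of a nonempty set $U\subseteq N$ is

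$$\phi_U(v)=\int_0^1\mathop{\mathbb E}_{S\sim t}\big[\Delta_Uv(S\setminus U)\big]\,dt,\qquad \Delta_Uv(S)=\sum_{V\subseteq U}(-1)^{|U\setminus V|}v(S\cup V). \tag{2}$$

This integral form, which goes back to Owen (1972), gives the usual weights by the beta integral. We call $k=|U|$ the *order*. Orders one and two are the SHAP values and SHAP interaction values.

### 2.2 Differential Privacy

A mechanism is $\rho$-zCDP (zero-concentrated differentially private) if, for any two lists differing in one record, the Rényi divergence of order $a$ between its output laws is at most $\rho a$ for all $a>1$. We assume $0<\rho\le1$ and use the following facts (Bun and Steinke 2016).

- **Gaussian mechanism:** if $\|\beta(r)\|\le1$ for all $r$, then releasing $\operatorname{mean}_{r\in D}\beta(r)+\mathcal N(0,\sigma^2I)$ is $\rho$-zCDP, where throughout
$$\sigma=\frac{\sqrt2}{b\sqrt\rho}.$$
- **Composition:** privacy parameters add, and post-processing is free.
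- **Group privacy:** for lists differing in $g$ records, the output laws have Kullback–Leibler divergence at most $g^2\rho$.

The model is public. If it is trained on $D$, the training needs its own privacy budget. A mechanism publishes one summary, from which estimates $\hat\phi_U(x)$ are computed. Its error is

$$\operatorname{err}_k=\sup_{D,\ x,\ |U|=k}\Big(\mathbb E\big[(\hat\phi_U(x)-\phi_U(v_{x,D}))^2\big]\Big)^{1/2}.$$

## 3 Framework

For a fixed coalition $S$, each split of the tree is decided either by the instance or by the record. Subsection 3.1 turns this into a factorization. Subsection 3.2 averages the factorization over all coalitions, and Subsection 3.3 samples coalitions instead.

### 3.1 Factorizing Contribution Functions

A *protocol* is a finite rooted tree in which every inner node is owned either by the query $q$ or by the record $r$. The owner chooses a child as a function of its own input. For a leaf $\nu$, let $a_\nu(q)=1$ if $q$ follows the path to $\nu$ at all query nodes on it, and $a_\nu(q)=0$ otherwise. Define $a'_\nu(r)$ likewise for record nodes. The pair $(q,r)$ reaches $\nu$ exactly when $a_\nu(q)a'_\nu(r)=1$.

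Give the leaves positive weights $W_\nu$ with sum $W$, and give each node the total weight of the leaves below it. The *ratio* of an edge is the weight of the child divided by that of the parent. Let $p_\nu$ be the product of the ratios of the edges that leave query nodes on the path to $\nu$.

**Proposition 1.** *For all $q$ and $r$,*

$$\sum_\nu p_\nu\,a'_\nu(r)=1,\qquad \sum_\nu\frac{W_\nu}{p_\nu}\,a_\nu(q)=W. \tag{3}$$

For interactions we need a bound that improves when one side rarely moves.

**Corollary 1.** *Let $F(q,r)$ be computed by a binary protocol with leaf values in $[-M,M]$, in which one of the two sides owns $m$ nodes. Then $F(q,r)=\langle\alpha(q),\beta(r)\rangle$ with $\|\beta(r)\|\le1$ and $\|\alpha(q)\|\le M\sqrt{2m+1}$. Both vectors are computable in time polynomial in the size of the protocol.*

### 3.2 Aggregating Background Data Privately

Fix a term $(\nu,j)$ of (1) with $w_{\nu j}\ne0$. Put $P=P_\nu\cup\{j\}$, or $P=P_\nu$ if $j=0$. For $i\in P$, let $h_i(z)=\mathbf 1[z_i\in I_{\nu i}]$, multiplied by $g_{\nu j}(z)$ if $i=j$. For $A\subseteq P$, write $h_A=\prod_{i\in A}h_i$ and $B=A\cup(N\setminus P)$. We suppress the dependence of these objects on $(\nu,j)$. Since $S\in[A,B]$ means $S\cap P=A$, we have the interval decomposition

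$$v_{x,D}=\sum_{\nu,j,A}w_{\nu j}\,h_A(x)\,y_{\nu jA}\,\mathbf 1_{[A,B]},\qquad y_{\nu jA}=\operatorname*{mean}_{r\in D}h_{P\setminus A}(r). \tag{4}$$

The statistic $y_{\nu jA}$ is a linear combination of the covers and cover-weighted means of the groups that pass all tests on $P_\nu\setminus A$.

To choose the noise levels, give leaf $\nu$ the weight $W_\nu=M_\nu^2$. Let $p_{\nu,A}$ be the value of $p_\nu$ when the query owns the nodes that split on features in $A$. With $\mathrm B$ the beta function, set

$$\kappa_{\nu jA}=\frac1\pi\,\mathrm B\big(|A|+\tfrac12,\ |P\setminus A|+\tfrac12\big),\qquad \lambda_{\nu jA}=\frac{|w_{\nu j}|}{M_\nu}\,\kappa_{\nu jA}\,p_{\nu,A}. \tag{5}$$

> **Algorithm 1: Private Aggregation**
>
> **Release.** For every $(\nu,j,A)$ with $A\neq P$, publish $\hat y_{\nu jA}=y_{\nu jA}+\mathcal N(0,\sigma^2/\lambda_{\nu jA})$, using independent noise. For $A=P$, set $\hat y_{\nu jA}=1$.
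>
> **Explain $x$.** Let $\hat v_x$ be (4) with $\hat y$ in place of $y$. Return $\hat\phi_i(x)=\phi_i(\hat v_x)$ for all $i$.

**Theorem 1.** *Algorithm 1 is $\rho$-zCDP. For all $D$, $x$ and $i$, the error $\hat\phi_i(x)-\phi_i(v_{x,D})$ is a centered Gaussian with standard deviation at most*

$$\pi\sigma\Big(\sum_\nu M_\nu^2\Big)^{1/2}\le\frac{\pi M\sqrt{2l}}{b\sqrt\rho}.$$

*The release has $O(l2^dn)$ entries, and all SHAP values of an instance are computed in time $O(3^dn)$.*

Individual entries may receive exponentially large noise, but their Shapley weights are small enough to compensate. The outputs are exact Shapley values of $\hat v_x$. Thus unused features receive zero, and the values sum to $f(x)-\hat v_x(\emptyset)$, where $\hat v_x(\emptyset)$ does not depend on $x$.

### 3.3 Deep Trees and Interaction Values

Say that $F(q,r)$ has *cost at most* $\Gamma$ if there are a random seed $\zeta$ and finite-dimensional vectors $\alpha_\zeta(q)$, $\beta_\zeta(r)$ such that, for all $q$ and $r$,

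$$F(q,r)=\mathbb E\langle\alpha_\zeta(q),\beta_\zeta(r)\rangle,\qquad\|\beta_\zeta(r)\|\le1,\qquad\mathbb E\|\alpha_\zeta(q)\|^2\le\Gamma^2. \tag{6}$$

Define

$$\Lambda_k(d)=\begin{cases}1&\text{if }k\le2,\\ \log(d+2)&\text{if }k=3,\\ (d+1)^{(k-3)/2}&\text{if }k\ge4.\end{cases}$$

**Proposition 2.** *Fix $k$ and take the queries to be pairs $q=(x,U)$ with $|U|=k$. Then $F(q,r)=\phi_U(v_{x,r})$ has cost $O_k(M\sqrt l\,\Lambda_k(d))$. The seed can be sampled, and both vectors evaluated, in time polynomial in $l$ and $n$.*

The exponent arises as follows. At $t=s$ or $t=1-s$ in (2), estimating a difference of order $k$ from one coalition costs a factor $s^{-k/2}$. But one side then owns only about $sl$ nodes, so Corollary 1 saves a factor $\sqrt s$. The product $s^{(1-k)/2}$ is integrable at zero exactly for $k\le2$. For larger $k$, the depth cuts it off at $s\approx1/d$.

> **Algorithm 2: Private Aggregation with Sampled Coalitions**
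>
> **Release.** Draw $K=\lceil\sigma^{-2}\rceil$ independent seeds $\zeta_j$ from Proposition 2. Publish them together with $Y_j=\operatorname{mean}_{r\in D}\beta_{\zeta_j}(r)+\mathcal N(0,K\sigma^2I)$, using independent noise.
>
> **Explain $(x,U)$.** Return $\hat\phi_U(x)=\frac1K\sum_j\langle\alpha_{\zeta_j}(x,U),Y_j\rangle$.

**Theorem 2.** *For fixed $k$, Algorithm 2 is $\rho$-zCDP, is unbiased, and runs in time polynomial in $l$, $n$ and $b$. It satisfies*

$$\operatorname{err}_k=O_k\Big(\frac{M\sqrt l\,\Lambda_k(d)}{b\sqrt\rho}\Big).$$

### 3.4 Discussion

**Ensembles** Consider a sum of trees in which tree $j$ has error at most $\Gamma_j/(b\sqrt{\rho_j})$ at budget $\rho_j$. Release the trees independently with $\rho_j=\rho\,\Gamma_j/\sum_i\Gamma_i$. The variances add, so the total error is at most $\sum_j\Gamma_j/(b\sqrt\rho)$. In particular, an average of trees obeys the same bound as a single tree, however large the forest.

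**Size of the Error** For $M=1$, $l=64$, $b=10^5$ and $\rho=1/2$, Theorem 1 bounds the standard deviation by about $5\cdot10^{-4}$. In general, the bound drops below the sampling scale $M/\sqrt b$ once $b\ge2\pi^2l/\rho$. Note that $M$ must bound the leaf models on their whole cells, including regions without data.

**Uniform Noise on the Covers** Take a conjunction of $d$ features and an instance that passes every test. Then $\phi_i=\sum_{C\ni i}c_C/|C|$, where $c_C$ is the cover of the records failing exactly the tests in $C$. Independent noise of variance $\sigma^2$ on each cover gives variance at least $2^{d-1}\sigma^2/d^2$. Theorem 1 gives at most $\pi^2(d+1)\sigma^2$.

## 4 Evaluation

We evaluate the mechanisms against lower bounds that hold for every private mechanism, including biased and inefficient ones. We report no experiments.

**Theorem 3.** *In each case below there is a piecewise constant tree with at most $l$ leaves, $O(l)$ features and values in $[-1,1]$, on which every $\rho$-zCDP mechanism has the stated error.*

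*(a) If $k\le2$ and $l\ge9$, then $\operatorname{err}_k=\Omega\big(\min\{1,\sqrt l/(b\sqrt\rho)\}\big)$ for every $b$.*

*(b) If $k\le2$, $l\ge16$ and $b\ge l^3/\sqrt\rho$, then $\operatorname{err}_k=\Omega\big(\sqrt l/(b\sqrt\rho)\big)$ for a tree of depth at most $\log_2l$.*

*(c) If $k\ge3$, $4k\le d\le l\le2^{d/2}$ and $b\ge l^{k+2}/\sqrt\rho$, then $\operatorname{err}_k=\Omega_k\big(\sqrt l\,d^{(k-3)/2}/(b\sqrt\rho)\big)$ for a tree of depth at most $d$.*

Always answering zero has error at most $2^kM$. Hence Theorems 2 and 3(a) determine the optimal rate for SHAP values and interaction values at every $b$. Table 1 collects the bounds.

| Order | Upper bound | Lower bound |
|---|---|---|
| $k=1,2$ | $\sqrt l$ | $\sqrt l$ |
| $k=3$ | $\sqrt l\,\log d$ | $\sqrt l$ |
| $k\ge4$ | $\sqrt l\,d^{(k-3)/2}$ | $\sqrt l\,d^{(k-3)/2}$ |

Table 1: Worst-case error in units of $M/(b\sqrt\rho)$, up to constants depending on $k$, in the ranges of Theorem 3.

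For comparison, suppose one wants all values $v_{x,D}(S)$ of the contribution function. For a conjunction, which has only $d+1$ leaves, these are marginals of all orders, which are known to be expensive (Kasiviswanathan et al. 2010). For large $b$ their error is $\Omega\big((5/4)^{d/2}/(b\sqrt\rho)\big)$, as we verify at the end of the appendix. Thus SHAP values can be exponentially cheaper to publish than the game that defines them.

## 5 Conclusion

The background data of a piecewise linear regression tree can be replaced by one differentially private summary. For SHAP values and interaction values, the optimal error scales with the square root of the number of leaves and inversely with the number of records. From order four on, a polynomial dependence on the depth is unavoidable. We leave open the logarithmic gap at order three, and the exact dependence on $d$ at higher orders when $l$ is close to $2^d$.

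## A Proofs

We prove the upper bounds first. The lower bounds follow after two lemmata.

*Proof of Proposition 1.* Walk down from the root. At record nodes follow $r$, and at query nodes choose an edge with probability equal to its ratio. The walk ends in $\nu$ with probability $p_\nu a'_\nu(r)$, which gives the first identity.

The product of all ratios on the path to $\nu$ is $W_\nu/W$. So the product over edges leaving record nodes is $W_\nu/(Wp_\nu)$. The same walk with the roles exchanged gives the second identity. □

*Proof of Corollary 1.* Suppose the record owns $m$ nodes. Call the root and the children of record nodes *anchors*; there are $2m+1$ of them. From an anchor $u$, the query moves alone, possibly for zero steps, until it meets a record node or a leaf.

Contract this phase into one query move. Its options are the record nodes that can be met first from $u$, and one new leaf, also named $u$, which stands for meeting any leaf. The contracted protocol has $2m+1$ leaves. Its output at leaf $u$ is a number $F_u(q)\in[-M,M]$ that depends only on $q$. Give these leaves unit weights and put

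$$\alpha_u(q)=F_u(q)\,a_u(q)/\sqrt{p_u},\qquad\beta_u(r)=\sqrt{p_u}\,a'_u(r).$$

Then $\langle\alpha,\beta\rangle=F$, and (3) gives the norm bounds. If instead the query owns $m$ nodes, exchange the roles and rescale the two vectors. □

*Proof of Theorem 1.* Draw $t$ with density $1/(\pi\sqrt{t(1-t)})$, and then $S\sim t$. Then $\kappa_{\nu jA}=\Pr[S\in[A,B]]$. Let

$$\chi_i=\frac{\mathbf 1[i\in S]-t}{\sqrt{t(1-t)}}.$$

For any $v$ we have $\mathbb E[\chi_iv(S)\mid t]=\sqrt{t(1-t)}\,\mathbb E[\Delta_{\{i\}}v(S\setminus\{i\})\mid t]$. Hence (2) gives $\phi_i(v)=\pi\,\mathbb E[\chi_iv(S)]$. Also $\mathbb E\chi_i^2=1$. By Cauchy–Schwarz,

$$\phi_i(\mathbf 1_{[A,B]})^2\le\pi^2\,\kappa_{\nu jA}\,\mathbb E\big[\chi_i^2\,\mathbf 1_{[A,B]}(S)\big]. \tag{7}$$

Let $a_{\nu,S}$, $a'_{\nu,S}$ and $p_{\nu,S}$ refer to the protocol in which $x$ owns the nodes splitting on $S$. For every term $(\nu,j)$,

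$$h_{S\cap P}(x)^2\le a_{\nu,S}(x),\qquad h_{P\setminus S}(r)^2\le a'_{\nu,S}(r),\qquad p_{\nu,S\cap P}=p_{\nu,S}.$$

*Privacy.* Let $\beta(r)$ have the coordinates $\sqrt{\lambda_{\nu jA}}\,h_{P\setminus A}(r)$. By (1), (3) and (5),

$$\|\beta(r)\|^2=\mathbb E\sum_{\nu,j}\frac{|w_{\nu j}|}{M_\nu}\,p_{\nu,S}\,h_{P\setminus S}(r)^2\le\mathbb E\sum_\nu p_{\nu,S}\,a'_{\nu,S}(r)=1.$$

The release is a post-processing of the Gaussian mechanism for $\beta$.

*Accuracy.* The entries with $A=P$ are exact. So by (4), the error is a linear combination of independent centered Gaussians. By (7), (1) and (3), its variance is at most

$$\begin{aligned}
\sigma^2\sum_{\nu,j,A}\frac{w_{\nu j}^2\,h_A(x)^2\,\phi_i(\mathbf 1_{[A,B]})^2}{\lambda_{\nu jA}}
&\le\pi^2\sigma^2\,\mathbb E\Big[\chi_i^2\sum_{\nu,j}|w_{\nu j}|M_\nu\frac{a_{\nu,S}(x)}{p_{\nu,S}}\Big]\\
&\le\pi^2\sigma^2\,\mathbb E\Big[\chi_i^2\sum_\nu M_\nu^2\frac{a_{\nu,S}(x)}{p_{\nu,S}}\Big]=\pi^2\sigma^2\sum_\nu M_\nu^2.
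\end{aligned}$$

*Complexity.* There are at most $l(n+1)2^{d+1}$ triples $(\nu,j,A)$. A triple contributes at $x$ only if $x$ passes all tests on $A\cap P_\nu$. Label the edge chosen by $x$ at each inner node with 2 and the other edge with 1. The number of relevant pairs $(\nu,A\cap P_\nu)$ is at most the sum over leaves of the products of labels along their paths, which is at most $3^d$.

By (2), $\phi_i(\mathbf 1_{[A,B]})$ vanishes for $i\notin P$. Otherwise it depends only on $|A|$, $|P\setminus A|$ and whether $i\in A$. For a fixed pair, each of the $O(n)$ triples therefore updates $P_\nu$ by a multiple of one of three vectors, and updates at most one further feature. Summing the multiples first takes $O(n)$ time per pair. □

*Proof of Proposition 2.* Cost is subadditive. Indeed, suppose $F=\int F_s\,ds$, where $F_s$ has cost at most $\Gamma_s>0$, and put $\Gamma=\int\Gamma_s\,ds$. Draw $s$ with density $\Gamma_s/\Gamma$ and multiply $\alpha$ by $\Gamma/\Gamma_s$. This gives (6) for $F$. The same argument applies to finite sums and to expectations.

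*Step 1: constant leaves.* At each leaf $\nu$, choose $j$ with probability $|w_{\nu j}|/M_\nu$ and $\theta$ uniformly in $[-1,1]$. Replace $f_\nu$ by the stump $M_\nu\operatorname{sign}(w_{\nu j})\operatorname{sign}(g_{\nu j}-\theta)$. With the remaining probability, replace it by zero.

By (1), the resulting random tree has expectation $f$. It has at most $2l$ leaves, depth at most $d+1$ and values in $[-M,M]$. So we may assume that $f$ is piecewise constant. We may also assume $l\ge2$, since otherwise $F=0$.

*Step 2: folding the integral.* Put $v^-(T)=v_{x,r}(T)$ and $v^+(T)=v_{x,r}(N\setminus T)$. Splitting (2) at $t=1/2$ gives

$$F=\int_0^{1/2}\big(G_s^-+(-1)^kG_s^+\big)\,ds,\qquad G^\pm_s=\mathop{\mathbb E}_{T\sim s}\big[\Delta_Uv^\pm(T\setminus U)\big]. \tag{8}$$

Fix a sign and drop it from the notation. Call the side that supplies the features in $T$ the *minority*. In the protocol for $v(T)$ it owns $m(T)=(l-1)\sum_{i\in T}\gamma_i$ nodes, where $\gamma_i$ is the fraction of inner nodes that split on $i$.

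*Step 3: $G_s$ has cost $O_k(M\sqrt l\,s^{(1-k)/2})$.* The function $v(\emptyset)$ depends on one side only, so it has cost at most $M$. If $m(T)=0$, then $v(T)=v(\emptyset)$. Together with Corollary 1, this shows that $v(T)-v(\emptyset)$ has cost at most $3M\sqrt{m(T)}$ for every $T$.

We oversample frequently used features. Include each $i$ in $T$ independently with probability $s_i=s+\gamma_i/4\le3/4$. This law does not depend on the query. Define $L_U(T)=\prod_{i\in N}L_i$ by

| $L_i$ | $i\in T$ | $i\notin T$ |
|---|---|---|
| $i\in U$ | $1/s_i$ | $-1/(1-s_i)$ |
| $i\notin U$ | $s/s_i$ | $(1-s)/(1-s_i)$ |

Then $\mathbb E[L_Uv(T)]=G_s$ and $\mathbb EL_U=0$, so $G_s=\mathbb E[L_U\,(v(T)-v(\emptyset))]$. Put $T$ into the seed and absorb $L_U$ into $\alpha$. The squared cost of $G_s$ is then at most $9M^2\,\mathbb E[L_U^2\,m(T)]$.

For $i\notin U$,

$$\mathbb EL_i^2=1+\frac{(s_i-s)^2}{s_i(1-s_i)}\le1+\gamma_i,\qquad\mathbb E\big[L_i^2\mathbf 1[i\in T]\big]=\frac{s^2}{s_i}\le s.$$

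For $i\in U$,

$$\mathbb EL_i^2=\frac1{s_i(1-s_i)}\le\frac4s,\qquad\gamma_i\,\mathbb E\big[L_i^2\mathbf 1[i\in T]\big]=\frac{\gamma_i}{s_i}\le4.$$

Since $\sum_i\gamma_i=1$, we have $\prod_i(1+\gamma_i)\le e$. By independence,

$$\mathbb E\big[L_U^2\,m(T)\big]\le e\,l\,\big(s(4/s)^k+4k(4/s)^{k-1}\big)=e(k+1)4^k\,l\,s^{1-k}.$$

This proves the claim of Step 3. For $k\le2$, integrating it in (8) already gives the required cost.

*Step 4: for $s\le1/(d+1)$, $G_s$ has cost $O_k(M\sqrt l\,(d+1)^{(k-1)/2})$.* Now draw $T\sim s$ as the seed. The difference $\Delta_Uv(T\setminus U)$ is a signed sum of the $2^k$ values $v(T\triangle V)$ with $V\subseteq U$. The signs do not depend on $r$. We build one protocol that computes $v(T\triangle V)$ for all queries $(x,V)$ with $|V|\le k$.

The protocol descends the tree and maintains the set $V'$ of members of $V$ announced so far. Consider a node splitting on $i$. If $i$ is new on the path and $|V'|<k$, the query first announces whether $i\in V$, and $V'$ is updated. In every case, $i\in V$ is now equivalent to $i\in V'$. The split is then decided by the minority if $i\in T\triangle V'$, and by the other side otherwise.

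An announcement or split node is determined by its tree node and by $V'$, which is a subset of at most $d$ path features. Each tree node thus yields

- at most $(d+1)^{k-1}$ announcement nodes,
- at most $(d+1)^{k-1}$ split nodes with $i\in V'$,
- at most $(d+1)^k$ split nodes in total.

So the minority owns at most $2l(d+1)^{k-1}+m(T)(d+1)^k$ nodes. In expectation this is at most $3l(d+1)^{k-1}$.

Apply Corollary 1. The vector $\beta$ does not depend on $V$, so we can add the $2^k$ signed vectors $\alpha(x,V)$. The resulting cost is at most $2^kM\big(6l(d+1)^{k-1}+1\big)^{1/2}$.

*Step 5.* For $k\ge3$, use Step 4 below $s=1/(d+1)$ and Step 3 above it. By (8), the cost of $F$ is

$$O_k(M\sqrt l)\cdot\Big((d+1)^{(k-3)/2}+\int_{1/(d+1)}^{1/2}s^{(1-k)/2}\,ds\Big)=O_k\big(M\sqrt l\,\Lambda_k(d)\big).$$

All protocols have size $O(l(d+1)^k)$, with $d<l$, and all sampling distributions are explicit. This gives the time bound. □

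*Proof of Theorem 2.* The seeds are independent of $D$. Given the seeds, the concatenation of the vectors $\beta_{\zeta_j}(r)/\sqrt K$ has norm at most one, and the release is a rescaled Gaussian mechanism for it. This proves privacy.

By (6), the estimate averages $K$ independent unbiased terms, each with second moment at most $\Gamma^2(1+K\sigma^2)$. Its variance is therefore at most $\Gamma^2(1/K+\sigma^2)\le2\Gamma^2\sigma^2$. Proposition 2 and $K\le b^2$ complete the proof. □

**Lemma 1.** *Suppose an estimator has law $P_0$ when the target is $\theta_0$ and law $P_1$ when it is $\theta_1$. If the total variation distance of these laws is at most $2^{-1/2}$, then the average of the two mean squared errors is at least $(\theta_1-\theta_0)^2/28$.*

*Proof.* The two probabilities of missing the target by at least $|\theta_1-\theta_0|/2$ sum to at least $1-2^{-1/2}$, and $(1-2^{-1/2})/8\ge1/28$. □

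**Lemma 2.** *Let $\xi$ be a random query and $R$ an independent random record, both with finite support. Let $\psi_1,\dots,\psi_Q$ be orthonormal functions of $\xi$. Let $\eta_1,\dots,\eta_Q$ be orthonormal functions of $R$ with mean zero and values $\pm1$. Put*

$$\tau=\sum_{i=1}^Q\mathbb E\big[\psi_i(\xi)\,\eta_i(R)\,F(\xi,R)\big],\qquad J=\lceil Q\log(2Q)\rceil.$$

*If $b\ge J/\sqrt\rho$, then every $\rho$-zCDP mechanism for the queries $\operatorname{mean}_{r\in D}F(q,r)$ has worst-case root mean squared error $\operatorname{err}\ge|\tau|/(18\,b\sqrt\rho)$.*

*Proof.* Define $y(r)\in\mathbb R^Q$ by $y_i(r)=\mathbb E_\xi[\psi_i(\xi)F(\xi,r)]$. Applying the same projection to the mechanism's answers gives a vector $Y$. By Bessel's inequality, $Z=Y-\operatorname{mean}_{r\in D}y(r)$ satisfies $\mathbb E\|Z\|^2\le\operatorname{err}^2$ for every $D$.

Fix a record $r_0$ and let $\delta(r)=\langle\eta(r),y(r)-y(r_0)\rangle$. As $\eta$ has mean zero, $\mathbb E\,\delta(R)=\tau$.

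Fix records $r_1,\dots,r_J$ and let $g=\lfloor\rho^{-1/2}\rfloor\ge\rho^{-1/2}/2$. Form $D$ from $J$ blocks of size $g$, padded with copies of $r_0$. An independent fair coin decides whether block $j$ consists of copies of $r_j$ or of $r_0$.

Condition on all coins except coin $j$. By group privacy and Pinsker's inequality, the two output laws are within total variation distance $2^{-1/2}$. Lemma 1, applied to $\langle\eta(r_j),Y\rangle$, gives $\mathbb E\langle\eta(r_j),Z\rangle^2\ge g^2\delta(r_j)^2/(28b^2)$. Summing over $j$,

$$\frac{g^2}{28b^2}\sum_{j=1}^J\delta(r_j)^2\le\lambda_{\max}\Big(\sum_{j=1}^J\eta(r_j)\eta(r_j)^\top\Big)\operatorname{err}^2. \tag{9}$$

Now let the $r_j$ be independent copies of $R$. We use the matrix Chernoff bound (Tropp 2015, Theorem 5.1.1): independent positive semidefinite $Q\times Q$ matrices $X_j$ with $\lambda_{\max}(X_j)\le L$ satisfy

$$\mathbb E\,\lambda_{\max}\Big(\sum_jX_j\Big)\le(e-1)\,\lambda_{\max}\Big(\sum_j\mathbb EX_j\Big)+L\log Q.$$

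Here $\mathbb EX_j=I$ and $L=Q$, so the bound is at most $eJ$. Taking expectations in (9) and using $\mathbb E\,\delta(R)^2\ge\tau^2$ gives $\operatorname{err}^2\ge g^2\tau^2/(28e\,b^2)$. Finally, $2\sqrt{28e}<18$. □

*Proof of Theorem 3.* Let $\mathcal X=[-1,1]^n$. All splits are at zero, and all points used have coordinates $\pm1$.

*(a)* Let $m=\lfloor(l-1)/2\rfloor\ge4$, and take features $1,\dots,m$ and $1',\dots,m'$. The tree finds the first $j\le m$ with $z_j=1$ and outputs $\mathbf 1[z_{j'}=1]$. If there is no such $j$, it outputs zero. It has $2m+1$ leaves.

Use records with $r_1=\dots=r_m=-1$. Let $x^j$ have coordinate $j$ equal to $1$ and all others equal to $-1$. Then

$$v_{x^j,r}=\mathbf 1[r_{j'}=1]\cdot\mathbf 1_{[\{j\},\,N\setminus\{j'\}]}.$$

By (2), $\phi_{\{j\}}=\frac12\mathbf 1[r_{j'}=1]$ and $\phi_{\{j,j'\}}=-\mathbf 1[r_{j'}=1]$.

Let $g=\min\{b,\lfloor\sqrt{m/(4\rho)}\rfloor\}\ge1$. Let $D$ consist of $g$ copies of a record $R$ with uniform primed coordinates, together with fixed padding. By group privacy, the mutual information between $R$ and the output is at most $g^2\rho\le m/4$. The primed coordinates are independent, so some $R_{j'}$ has mutual information at most $1/4$ with the output.

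By Pinsker's inequality, this information is at least half the squared total variation distance between the output laws given $R_{j'}=1$ and $R_{j'}=-1$. So Lemma 1 applies, with targets differing by at least $g/(2b)$. This gives $\operatorname{err}_k=\Omega(g/b)$.

*(b)* Let $a=\lfloor\log_2l\rfloor-4$. Take a set $U$ of $k$ features, a set $H$ of $a$ address features, and two further features $u',u''$ for each address $u\in\{\pm1\}^H$. Define

$$f(z)=\mathbf 1[z_U\equiv1]\sum_u\mathbf 1[z_H=u]\,z_{u'}z_{u''}.$$

This is a tree with $k+2^{a+2}\le l$ leaves and depth $k+a+2\le\log_2l$.

Let $X_U\equiv1$ and $R_U\equiv-1$, with all other coordinates independent and uniform. The random query is $\xi=(X,U)$. The game vanishes unless $U\subseteq S$, so (2) gives

$$F(\xi,R)=\int_0^1\sum_uE_{u,t}\,\big(tX_{u'}+(1-t)R_{u'}\big)\big(tX_{u''}+(1-t)R_{u''}\big)\,dt.$$

Here

$$E_{u,t}=\prod_{i\in H}\big(t\,\mathbf 1[X_i=u_i]+(1-t)\,\mathbf 1[R_i=u_i]\big)$$

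is the probability that the composite input has address $u$. In particular $\sum_uE_{u,t}=1$.

For each pair of addresses $(u,w)$, let

$$\psi_{u,w}=2^{a/2}\,\mathbf 1[X_H=w]\,X_{u'},\qquad\eta_{u,w}=R_{u''}\prod_{i\in H:\ w_i\ne u_i}u_iR_i.$$

The $\psi_{u,w}$ are orthonormal. The $\eta_{u,w}$ are, up to sign, distinct nonconstant parities, so they meet the conditions of Lemma 2.

In $\mathbb E[\psi_{u,w}\eta_{u,w}F]$, first average over the primed and double-primed coordinates. Only the summand $u$ survives, with factor $t(1-t)$. If $X_H=w$ and $E_{u,t}\ne0$, then $R_i=u_i$ wherever $w_i\ne u_i$, so the product in $\eta_{u,w}$ equals one. Summing over $u$ and $w$,

$$\tau=2^{a/2}\int_0^1t(1-t)\,\mathbb E\Big[\sum_uE_{u,t}\Big]dt=\frac{2^{a/2}}6=\Omega(\sqrt l).$$

Since $Q=4^a$, we have $J\le l^3$, and Lemma 2 applies.

*(c)* Let $a=\lfloor\log_2l\rfloor-2$. Take a set $C$ of $\lfloor d/2\rfloor$ features, a set $H$ of $a$ address features, and one further feature $u'$ for each address. Define

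$$f(z)=\mathbf 1[z_C\equiv1]\sum_u\mathbf 1[z_H=u]\,z_{u'}.$$

This tree has $|C|+2^{a+1}\le l$ leaves and depth $|C|+a+1\le d$.

For each address $u$ and each $V\subseteq C$ with $|V|=k-1$, consider the query with $U=V\cup\{u'\}$, with $x_H=u$, and with all other coordinates of $x$ equal to $1$. There are $Q=2^a\binom{|C|}{k-1}$ such queries, and their sets $U$ are distinct. Let $\xi$ be uniform on them, and let $\psi_U$ be $\sqrt Q$ times the indicator of the query with set $U$. Let $R$ be uniform and $\eta_U=\prod_{i\in U}(-R_i)$.

If $R_i=1$ for some $i\in U$, then $i$ is a dummy player and $\phi_U(v_{x,R})=0$. Otherwise, which happens with probability $2^{-k}$, we have $\eta_U=1$ and $\Delta_Uv_{x,R}(S\setminus U)\in\{0,2\}$. The value is $2$ whenever $S\supseteq(C\setminus V)\cup H$. In this case, therefore, $\phi_U(v_{x,R})\ge2\int_0^1t^d\,dt$. Hence

$$\tau\ge\sqrt Q\cdot\frac{2^{1-k}}{d+1}=\Omega_k\big(\sqrt l\,d^{(k-3)/2}\big).$$

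Since $Q\le l^k/4$ and $k\le l$, we have $J\le l^{k+2}$, and Lemma 2 applies. □

*The contribution function of a conjunction.* Let $n=d$, $f(z)=\mathbf 1[z\equiv1]$ and $x\equiv1$. Then $v_{x,r}(N\setminus T)=\mathbf 1[r_T\equiv1]$. Let $\xi$ take each nonempty value $T$ with probability $4^{-|T|}/Z$, where $Z=(5/4)^d-1$, and let $\psi_T$ be the normalized indicator of $\xi=T$. For uniform $R$ and $\eta_T=\prod_{i\in T}R_i$, we get

$$\tau=\sum_{T\neq\emptyset}\frac{4^{-|T|}}{\sqrt Z}=\sqrt Z.$$

Lemma 2 now gives the bound stated in Section 4.
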